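# How Many Lags Are Enough? Local Projections and VARs in a Fixed Economy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study impulse response inference when the data follow one fixed VARMA process, so that the only misspecification is the truncation of the lag length. Local projection (LP) confidence intervals are valid with any fraction above one half of the lag length selected by AIC or BIC. For vector autoregressions (VARs), we derive the limit of the $t$-statistic for every ratio of horizon to lag length, apart from boundary cases, when the dominant roots are real and simple. Over a range of horizons beyond the selected lag length, VAR coverage tends to zero under BIC and remains distorted under AIC. Adding the square root of the selected lag length restores pointwise coverage. At those horizons the repaired interval is shorter than the LP interval by a power of the sample size.

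## 1 Introduction

Montiel Olea, Plagborg-Møller, Qian, and Wolf (2026, henceforth MPQW) compare LPs (Jordà, 2005) and VARs in a model whose error contains a moving average term of size $MT^{-\zeta}$. LP intervals are valid for $\zeta>1/4$. VAR intervals need $\zeta>1/2$, and at $\zeta=1/2$ their worst-case coverage is governed by $M$. The numbers $\zeta$ and $M$ are free parameters in that analysis, and the shape of the moving average is chosen adversarially.

In a given economy, none of these three objects is free. The moving average is whatever the fitted lags leave out, so its size and shape follow from the researcher's lag length. Which $\zeta$ and which $M$ does a researcher end up with? And does the resulting moving average actually harm the VAR? The answers matter most at horizons beyond the lag length, which conventional sieve asymptotics do not cover. In the survey by MPQW, the lag length averages 28% of the longest reported horizon.

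This paper answers these questions for a fixed VARMA process. Let $\lambda$ be the decay rate of its autoregressive coefficients, let $\rho$ be the decay rate of its impulse responses, and define

$$p^*\equiv\frac{\log T}{2\log(1/\lambda)}.$$

A researcher who uses $p$ lags has chosen $\zeta=p/(2p^*)$. The standard information criteria all land at the critical value $\zeta=1/2$, with $M^2$ of the order of their penalty per parameter. They therefore select twice as many lags as LP needs.

Our main result gives the limit of the VAR $t$-statistic as a function of $\zeta$ and of the ratio $h/p$ of horizon to lag length. For $h<p$, the VAR needs more than $(p^*+h)/2$ lags. For $h>p$ in a persistent economy, it needs slightly more than $p^*$ lags. Its bias in standard error units is then $\tau M$, where the constant $\tau$ does not depend on the horizon. With much longer lags the interval becomes conservative, and the $t$-statistic tends to $N(0,1/\lceil h/p\rceil)$.

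It follows that VAR undercoverage requires neither a drifting data generating process nor a worst case. Under BIC, coverage tends to zero in every economy that satisfies our root conditions. Under AIC, the interval undercovers in every such economy at high confidence levels. However, the failure is cheap to repair. If the criterion selects $\hat p$ lags, it suffices to estimate the VAR with $\hat p+\lceil\sqrt{\hat p}\,\rceil$ lags.

**Literature.** Sieve VAR theory keeps the horizon fixed as the lag length grows (Lewis and Reinsel, 1985; Lütkepohl, 1988; Inoue and Kilian, 2002). In that regime VARs and LPs agree (Plagborg-Møller and Wolf, 2021). Ballarin (2021) stresses that this theory does not justify inference beyond the lag length, and finds both undercoverage and overcoverage there in simulations. Work that uses the local misspecification model holds the lag length bounded (González-Casasús and Schorfheide, 2025; Nemtyrev and Boldea, 2026; Guo, Wang, and Xu, 2026). We know of no earlier limit theory for the VAR $t$-statistic in a fixed VARMA model at horizons proportional to the lag length.

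Several ingredients are known. Fernández-Villaverde et al. (2007) and Ravenna (2007) study VAR approximations to state space models. The result $\hat p/p^*\to1$ is classical (Hannan and Deistler, 1988), and the random walk description of AIC goes back to Shibata (1976). Ng and Perron (1995) and Kuersteiner (2005) note that such lag lengths fail the usual sieve bias condition. Kilian (2001) documents the cost of parsimonious criteria by simulation, and inflating the AIC order is standard in subspace estimation (Bauer, 2005). Our LP result is the double robustness argument of MPQW with a growing lag length; see also Xu (2023). The conservative limits are related to singular Wald statistics in fixed dimension (Benkwitz, Lütkepohl, and Neumann, 2000; Drton and Xiao, 2016). Lemma A.2 adapts ideas of Chatterjee (2009) and Nourdin and Peccati (2009).

**Outline.** Section 2 sets up the model. Section 3 treats nonrandom lag lengths, and Section 4 treats information criteria. Section 5 draws lessons for practice. The appendices contain the longer proofs.

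**Notation.** The process is fixed as $T\to\infty$, while lag lengths and horizons may depend on $T$. Matrix norms are Frobenius norms. The letters $c$ and $\epsilon$ denote positive constants that may change between uses. We write $X=\tilde O(a_T)$ if $X=O_p(a_TT^\epsilon)$ for every $\epsilon>0$, and $[z^h]$ extracts the coefficient on $z^h$.

## 2 Framework

### 2.1 Model and assumptions

The $n$-dimensional data vector $y_t$ and the $d$-dimensional state $x_t$ satisfy

$$x_{t+1}=Fx_t+Ku_t,\qquad y_t=Cx_t+u_t,\qquad u_t=H\varepsilon_t. \tag{2.1}$$

Let $G\equiv F-KC$, and let $\rho$ and $\lambda$ be the spectral radii of $F$ and $G$.

**Assumption 2.1.** *The process is the stationary solution of (2.1), and:*

i) *$\varepsilon_t$ is i.i.d. Its $n$ elements are independent, with mean zero, variances $\sigma_j^2>0$, and finite fourth moments. $H$ is lower triangular with unit diagonal.*

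ii) *$(F,K)$ is controllable and $(C,F)$ is observable.*

iii) *$\rho<1$ and $0<\lambda<1$.*

Parts (ii) and (iii) allow any stable, strictly invertible VARMA model that is not a finite-order VAR. Write $\Theta(z)\equiv I+zC(I-Fz)^{-1}K=\sum_h\Theta_hz^h$. We want to learn $\theta_h\equiv(\Theta_hH)_{i^*,j^*}$, the response of variable $i^*$ to shock $j^*$.

Least-squares VAR estimates are equivariant under nonsingular linear transformations of $y_t$. Except when discussing LP, we therefore use coordinates in which $\operatorname{Var}(u_t)=I$. Then $\theta_h=\iota'\Theta_h\nu$ for fixed nonzero vectors $\iota$ and $\nu$. Define

$$S\equiv\operatorname{Var}(x_t),\qquad \mathcal O_p\equiv\sum_{j=0}^{p-1}(G')^jC'CG^j,\qquad R_p\equiv(S^{-1}+\mathcal O_p)^{-1}.$$

The matrix $S$ and the limits $\mathcal O\equiv\lim\mathcal O_p$ and $R\equiv\lim R_p$ are positive definite.

Our sharp results for VARs use a further condition.

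**Assumption 2.2.**

i) *$F$ and $G$ each have a unique eigenvalue of largest modulus, and it is simple. These eigenvalues are $\rho>0$ and $\lambda_1\in\{\lambda,-\lambda\}$, with $\rho\ne\lambda$.*

ii) *Write $\lim\rho^{-j}F^j=ff_*'$ and $\lim\lambda_1^{-j}G^j=gg_*'$, and set $v\equiv Cf$ and $w\equiv K'f_*/\rho$. The scalars $\iota'v$, $w'\nu$, and $\chi\equiv(w'Cg)(g_*'RS^{-1}f)$ are nonzero.*

Part (ii) excludes exact zeros, such as a response that does not load on the dominant root. It holds automatically when $n=1$ (see Appendix B.3).

### 2.2 Estimators

All regressions use $t=1,\dots,T$, with the necessary leads and lags available. Lag lengths are at most $\bar p\equiv\lfloor(\log T)^2\rfloor$.

1. The *LP* estimator $\hat\beta_h$ is the coefficient on $y_{j^*,t}$ when $y_{i^*,t+h}$ is regressed on $y_{1,t},\dots,y_{j^*,t}$ and $p$ lags of $y_t$. The statistic $t_{LP}$ divides $\hat\beta_h-\theta_h$ by the homoskedastic standard error.

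2. The *VAR* estimator is $\hat\delta_h\equiv\iota'\hat\Theta_h\hat\nu$. Here $\hat\Theta(z)$ is the inverse of the fitted VAR($p$) polynomial $\hat A(z)$. The recursive impact estimate $\hat\nu$ is a smooth function of the residual covariance matrix $\hat\Sigma_p$. The statistic $t_{VAR}\equiv(\hat\delta_h-\theta_h)/\hat s$ uses the delta method standard error
$$T\hat s^2\equiv\hat\nabla'(\hat\Gamma^{-1}\otimes\hat\Sigma_p)\hat\nabla+\iota'\hat\Theta_h\hat V\hat\Theta_h'\iota. \tag{2.2}$$
In this formula $\hat\nabla$ is the gradient of $\hat\delta_h$ in the slope coefficients, $\hat\Gamma$ is the regressor second moment matrix, and $\hat V=O_p(1)$ estimates the asymptotic variance of $\hat\nu$.

The level-$(1-a)$ intervals cover $\theta_h$ when the corresponding statistic satisfies $|t|\le z_{1-a/2}$.

### 2.3 The misspecification implied by a lag length

**Proposition 2.1.** *Under Assumption 2.1, the population VAR($p$) residual is $u_t+\alpha_p(L)u_t$, where*

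$$\alpha_{p,\ell}=\begin{cases}-CG^pR_p(G')^{p-\ell}C', & 1\le\ell\le p,\\[2pt] CG^pR_pS^{-1}F^{\ell-p-1}K, & \ell>p.\end{cases}$$

*Moreover, $\|\alpha_p\|^2\equiv\sum_\ell\|\alpha_{p,\ell}\|^2=\operatorname{tr}\{CG^pR_p(G')^pC'\}\asymp\|G^p\|^2$.*

*Proof.* Iterating on $x_{t+1}=Gx_t+Ky_t$ gives

$$y_t=\sum_{\ell=1}^pCG^{\ell-1}Ky_{t-\ell}+CG^px_{t-p}+u_t.$$

The same recursion shows that the $p$ lags span the same space as the variables

$$u_{t-\ell}+CG^{p-\ell}x_{t-p},\qquad \ell=1,\dots,p. \tag{2.3}$$

The vector $R_p\{S^{-1}x_{t-p}-\sum_{\ell=1}^p(G')^{p-\ell}C'u_{t-\ell}\}$ is orthogonal to these variables and differs from $x_{t-p}$ by a linear combination of them. It is therefore the projection residual of $x_{t-p}$, and its variance is $R_p$. This gives both formulas. Finally, $R\le R_p\le S$, and observability yields $\|G^p\|\le c\sum_{j<d}\|CG^{p+j}\|\le c\|CG^p\|$. ∎

A fixed economy thus has the form of the MPQW model, with

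$$M_p\equiv\sqrt T\,\|\alpha_p\|$$

in the role of their $M$. If $p/p^*\to2\zeta>0$, then $\|\alpha_p\|=T^{-\zeta+o(1)}$. The moving average is concentrated near lag $p$, whereas their least favorable one tends to peak at lag $h$.

## 3 Half the lags for LP, a few more for VARs

### 3.1 Local projections

**Proposition 3.1.** *Impose Assumption 2.1 and let $1\le h=O(\log T)$. Suppose the possibly random lag length satisfies $(1/2+\epsilon)p^*\le p\le\bar p$ with probability approaching 1. Then $t_{LP}\to_dN(0,1)$, and the standard error is of exact order $T^{-1/2}$.*

*Conversely, suppose Assumption 2.2 also holds, $n=h=1$, and $p$ is nonrandom with $p/p^*\to2\zeta\in(0,1/2)$. Then $|t_{LP}|\to_p\infty$.*

*Proof.* See Appendix B.1. ∎

### 3.2 Vector autoregressions

Consider nonrandom sequences with $p/p^*\to2\zeta>0$ and $h/p\to\kappa>0$. Define

$$\gamma\equiv\min\{\zeta,1/2\},\qquad\eta\equiv\zeta\,\frac{\log\rho}{\log\lambda},\qquad k\equiv\lfloor\kappa\rfloor,\qquad\phi\equiv\kappa-k.$$

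The error in the VAR coefficients is then roughly $T^{-\gamma}$. True responses decay by roughly $T^{-\eta}$ over $p$ periods. Define also

$$\omega^2\equiv\|w\|^2f'(S+\mathcal O^{-1})^{-1}f,\qquad\psi^2\equiv\|Cg\|^2g_*'Rg_*,\qquad\tau\equiv\frac{|\chi|}{\omega\psi}.$$

**Proposition 3.2.** *Impose Assumptions 2.1 and 2.2. On a possibly enlarged probability space there are standard normal variables $Z_p$ such that the following holds.*

a) *Let $\kappa>1$ and $\eta<\gamma$. If $\zeta<1/2$, then $|t_{VAR}|\to_p\infty$. If $\zeta\ge1/2$, then*
$$|t_{VAR}|=(1+o_p(1))\,|Z_p+\tau M_p|. \tag{3.1}$$

*In parts (b)–(d), $\kappa$ is not an integer, and either $\kappa<1$ or $\eta>\gamma$. Compare the numbers $\phi\eta$, $(2-\phi)\zeta$, and $1/2$, leaving out the first when $\kappa<1$.*

b) *If $\phi\eta$ is strictly smallest, the conclusions of (a) hold with the right side of (3.1) divided by $k$.*

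c) *If $(2-\phi)\zeta$ is strictly smallest, and $\iota'\Theta(\lambda_1)Cg$ and $\nu'Cg$ are nonzero, then $|t_{VAR}|\to_p\infty$.*

d) *If $1/2$ is strictly smallest, then $t_{VAR}\to_dN(0,1)$ when $k=0$ or $\zeta<1/2$, and*
$$t_{VAR}\to_dN\Big(0,\frac1{k+1}\Big)\quad\text{when }M_p\to0.$$

*Finally, whenever $\kappa>1$, we have $\hat s=O_p(T^{-1/2-\epsilon})$ for some $\epsilon>0$.*

*Proof.* See Appendix B.2. ∎

The VAR recursion passes an error in the last lags forward again every $p$ periods. At horizon $h$, the $m$-th such echo has size roughly $T^{-m\gamma}\rho^{h-mp}$. The cases of the proposition record which term is largest.

**Horizons below the lag length.** For $\kappa<1$, parts (c) and (d) place the boundary of valid inference at $p=(p^*+h)/2$. At short horizons the VAR needs no more lags than LP, and each further lag buys two horizons.

**Persistent economies.** In part (a), responses decay so slowly that the first echo dominates at all $\kappa>1$. For $\zeta\le1/2$ this is the case $\rho>\lambda$. Coverage tends to the nominal level exactly when $M_p\to0$.

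**Long lags.** For $\zeta>1/2$, every case in the proposition gives at least nominal coverage. When a product of several sampling errors dominates, the delta method overstates its dispersion. As $\zeta$ grows, part (d) covers an increasing share of horizons, and there the interval is too wide by the factor $\sqrt{\lceil h/p\rceil}$.

### 3.3 The size of the bias

The constant $\tau$ is bounded by a function of the two dominant roots alone.

**Proposition 3.3.** *Under Assumptions 2.1 and 2.2,*

$$\tau\le\sqrt{\frac1{\mathsf d^2}-1},\qquad\text{where}\quad\mathsf d\equiv\frac{|\rho-\lambda_1|}{1-\rho\lambda_1}.$$

*Equality holds when $n=1$, whatever the ARMA orders.*

*Proof.* See Appendix B.3. ∎

The worst-case scaled bias of MPQW has this same form, with the ratio of VAR to LP standard errors in place of $\mathsf d$. That ratio tends to zero when $\kappa>1$, while $\mathsf d$ is constant. Truncation is thus much milder than the worst case, but it is not harmless. For $n=1$, $\rho=0.9$, and $\lambda_1=0.7$, we get $\tau\approx1.56$. By (3.1), a 90% interval then has limiting coverage of about 53% if $M_p\to1$, and 7% if $M_p\to2$.

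## 4 Inference after lag selection

Let $\hat p$ minimize $\log\det\hat\Sigma_p+\pi_Tn^2p/T$ over $0\le p\le\bar p$, where $2\le\pi_T\le\log T$. AIC sets $\pi_T=2$, Hannan–Quinn sets $\pi_T=2\log\log T$, and BIC sets $\pi_T=\log T$.

### 4.1 The misspecification that the criteria leave behind

**Proposition 4.1.** *Impose Assumption 2.1, and let $q$ be the smallest $p$ with $M_p^2\le\pi_T$.*

i) *We have $\hat p-q=O_p(1)$ and $\hat p/p^*\to_p1$. Both $M_{\hat p}^2/\pi_T$ and its reciprocal are $O_p(1)$.*

ii) *Under AIC and Assumption 2.2, for every $x<n\lambda/(2\sqrt{1-\lambda^2})$,*
$$\limsup_{T\to\infty}P(M_{\hat p}\le x)\le e^{-n^2/15}.$$

*Proof.* See Appendix B.4. ∎

Because each lag costs $n^2$ parameters, AIC tolerates more misspecification in larger systems. With seven variables and $\lambda\ge1/2$, it leaves $M>2$ with asymptotic probability above 96%. This is the range in which MPQW find their bias-aware VAR interval to be dominated by LP.

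**Corollary 4.1.** *Impose Assumption 2.1, and fix $b>1/2$. The LP interval with $\lceil b\hat p\rceil$ lags has asymptotic coverage $1-a$ along every sequence $1\le h=O(\log T)$.*

*Proof.* Combine Propositions 3.1 and 4.1. ∎

### 4.2 Undercoverage at the selected lag length

Set $\bar\kappa\equiv\infty$ if $\rho>\lambda$, and $\bar\kappa\equiv1+\log\lambda/\log\rho$ if $\rho<\lambda$.

**Proposition 4.2.** *Impose Assumptions 2.1 and 2.2. Estimate the VAR with $\hat p$ lags, and let $h/p^*\to\kappa\in(1,\bar\kappa)$.*

i) *If $\pi_T\to\infty$, as for BIC and Hannan–Quinn, coverage tends to zero.*

ii) *Under AIC,*
$$\lim_{a\to0}\ \liminf_{T\to\infty}\ \frac{P(|t_{VAR}|>z_{1-a/2})}{a}=\infty.$$

iii) *Under AIC, for any $a\in(0,1)$ and $\epsilon>0$, there is a scalar ARMA(1,1) process whose coverage is below $\epsilon$ for all large $T$.*

*Proof.* See Appendix B.5. ∎

The familiar failures of inference after model selection occur along drifting parameter sequences (Leeb and Pötscher, 2005). The failure here occurs at a fixed parameter value, so collecting more data does not cure it.

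### 4.3 A square root repair

**Proposition 4.3.** *Impose Assumption 2.1, and estimate the VAR with $\hat p+\lceil\sqrt{\hat p}\,\rceil$ lags.*

i) *Suppose $\limsup_\ell|\theta_\ell|^{1/\ell}=\rho>\lambda$. Then $t_{VAR}\to_dN(0,1)$ along every sequence $h\to\infty$ with $h=O(\log T)$.*

ii) *Suppose Assumption 2.2 holds with $\rho<\lambda$. Let $h/p^*\to\kappa$, with fractional part $\phi\notin\{0,\log\lambda/\log\rho\}$. Then asymptotic coverage is at least $1-a$.*

*In both cases, if $h/p^*\to\kappa>1$, the length of the interval relative to the LP interval is $O_p(T^{-\epsilon})$ for some $\epsilon>0$.*

*Proof.* See Appendix B.6. ∎

Part (i) allows complex and repeated roots. The rule turns 4 lags into 6, and 12 lags into 16. It does not require the lag length to keep up with the horizon.

The proposition is consistent with the finding of MPQW that a robust VAR interval must be as wide as the LP interval. Their result protects against every small moving average, including one placed at lag $h$. Ours is pointwise, and it uses the geometric decay of the omitted dynamics in a fixed VARMA process.

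## 5 Conclusion

The analysis yields three lessons for lag length choice.

1. Information criteria give LP a margin of safety of a factor of two.
2. They give VARs no margin. Under our root conditions, intervals beyond the selected lag length undercover even in large samples, and BIC does worse than AIC.
3. A researcher who accepts pointwise guarantees can keep a short VAR interval by adding $\lceil\sqrt{\hat p}\,\rceil$ lags. A researcher who wants worst-case guarantees should still follow MPQW.

The results concern delta method intervals. We have not treated all boundary cases of Proposition 3.2, and the negative results assume real dominant roots. Since lag lengths grow only logarithmically, the approximations may set in slowly. We have not assessed their finite-sample accuracy.

## Appendix A Auxiliary results

### A.1 Gaussian approximation

For real $n\times n$ power series $X(z)=\sum_{\ell\ge1}X_\ell z^\ell$, let $\langle X,Y\rangle\equiv\sum_\ell\operatorname{tr}(X_\ell'Y_\ell)$. Define

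$$\mathcal H_p\equiv\Big\{N\Theta:\ N(z)=\sum_{\ell=1}^pN_\ell z^\ell\Big\}.$$

Since $N(L)y_t=(N\Theta)(L)u_t$, this is the $n^2p$-dimensional space of linear predictors based on $p$ lags. If $\Pi_p$ denotes the orthogonal projection on it, then $\alpha_p=(\Theta-I)-\Pi_p(\Theta-I)$.

Let $\mathcal S_p$ consist of the series with $X_\ell=D_XF^{\ell-p-1}K$ for all $\ell>p$ and some matrix $D_X$. Then $\alpha_p\in\mathcal S_p$. On this space, using (2.3),

$$\|X\|^2=\sum_{\ell\le p}\|X_\ell\|^2+\operatorname{tr}(D_XSD_X'),\qquad\mathcal H_p=\Big\{X\in\mathcal S_p:\ D_X=\sum_{\ell\le p}X_\ell CG^{p-\ell}\Big\}. \tag{A.1}$$

Write $\hat{\mathbb E}$ for sample averages and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Define $E_p(z)\equiv I-\hat A(z)\Theta(z)$, so that the VAR residual is $u_t-E_p(L)u_t$.

**Lemma A.1.** *Impose Assumption 2.1. Simultaneously for all linear combinations $A_t$ and $B_t$ of the elements of $U_t\equiv(u_{t+\bar p},\dots,u_{t-\bar p},x_{t-\bar p})$,*

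$$|\hat{\mathbb E}[A_tB_t]-\mathbb E[A_tB_t]|\le\tilde O(T^{-1/2})\,\|A_t\|_2\|B_t\|_2. \tag{A.2}$$

*On an enlarged probability space there is a standard Gaussian element $W$ of $\mathcal H_{\bar p}$ such that, with $W_p\equiv\Pi_pW$ and uniformly in $p\le\bar p$,*

$$E_p=T^{-1/2}(W_p+r_p)-\alpha_p,\qquad r_p\in\mathcal H_p,\qquad\|r_p\|=\tilde O(T^{-1/13}+\|\alpha_p\|),$$

*and $\hat\Sigma_p=\hat{\mathbb E}[u_tu_t']+\tilde O(T^{-1}+\|\alpha_p\|^2)$.*

*Proof.* The eigenvalues of $\operatorname{Var}(U_t)$ are bounded away from zero. The elements of $U_t$ are linear processes with uniformly summable coefficients and finite fourth moments. Each of the $O(\bar p^2)$ sample second moments therefore has variance $O(1/T)$, which proves (A.2).

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Consider a sum of independent centered vectors in $\mathbb R^N$ whose third absolute moments add up to $\beta$, and put $B=\beta N\delta^{-3}$. There is a centered Gaussian vector with the same variance that lies within $3\delta$ of the sum, except with probability at most $cB(1+|\log B|/N)$.

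The array $(u_tu_{t-\ell}')_{1\le\ell\le2\bar p}$ is a $2\bar p$-dependent martingale difference sequence. It has identity variance, and its entries have bounded fourth moments. Split its sum, divided by $\sqrt T$, into independent blocks of length $\lfloor\sqrt T\rfloor$ separated by gaps of length $2\bar p$. The omitted terms contribute $\tilde O(T^{-1/4})$, and Burkholder's inequality gives $\beta=\tilde O(T^{-1/4})$. Taking $\delta=T^{-1/13}$ couples the normalized sum to a standard Gaussian array with error $O_p(T^{-1/13})$.

Extend the Gaussian array independently to all $\ell$, and let $W$ represent the linear form that it defines on $\mathcal H_{\bar p}$. Beyond lag $2\bar p$, unit vectors in $\mathcal H_{\bar p}$ have coefficients of total size $O(\|F^{\bar p}\|)$, which is smaller than every power of $1/T$. Hence, uniformly over $Y\in\mathcal H_{\bar p}$,

$$\sqrt T\,\hat{\mathbb E}[u_t'Y(L)u_t]=\langle W,Y\rangle+O_p(T^{-1/13})\|Y\|.$$

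The series $X\equiv E_p+\alpha_p$ lies in $\mathcal H_p$. The normal equations say that

$$\hat{\mathbb E}[(X(L)u_t)'Y(L)u_t]=\hat{\mathbb E}[(u_t+\alpha_p(L)u_t)'Y(L)u_t]\quad\text{for all }Y\in\mathcal H_p.$$

The expansion of $E_p$ now follows from (A.2), $\alpha_p\perp\mathcal H_p$, and $\|W\|=\tilde O(1)$. Applying (A.2) to the residual $u_t-E_p(L)u_t$ gives the expansion of $\hat\Sigma_p$. ∎

### A.2 Products of many sampling errors

Define

$$\Psi_m(X^1,\dots,X^m)\equiv[z^h]\,\Theta X^1\cdots X^m,\qquad Q_m(X)\equiv\iota'\Psi_m(X,\dots,X)\nu,$$

where superscripts index the arguments. Gradients $\nabla$ and Laplacians $\Delta$ are taken along $\mathcal H_p$. Let $\|X\|_\infty\equiv\sup_{|z|=1}\|X(z)\|$.

**Lemma A.2.** *Let $m\ge2$, $p\to\infty$, and $h/p\to\kappa\in(0,m)$. Let $X_T\in\mathcal S_p$ satisfy $\|X_T\|_\infty=o_p(1)$. Then*

$$\frac{Q_m(W_p+X_T)}{\|\nabla Q_m(W_p+X_T)\|}\to_dN(0,1/m),$$

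*and the denominator diverges. The ratio is asymptotically independent of the projection of $W_p$ on any nonrandom sequence of subspaces of $\mathcal H_p$ of fixed dimension.*

*Proof.* Write $Q=Q_m(W_p)$ and $\sigma^2=\mathbb E\|\nabla Q\|^2$. We repeatedly use the Gaussian Poincaré inequality $\operatorname{Var}\varphi(W_p)\le\mathbb E\|\nabla\varphi(W_p)\|^2$. Let $\mathcal P_p\equiv\{X\in\mathcal S_p:D_X=0\}$. By (A.1), $\mathcal H_p\cap\mathcal P_p$ has codimension at most $nd$ in both $\mathcal H_p$ and $\mathcal P_p$.

*Step 1: $\sigma^2\ge cp^{m-1}$.* Let $\bar Q$ be the symmetric $m$-linear form of $Q_m$. We have $\sigma^2\ge\operatorname{Var}Q$. The top term of the Hermite expansion shows that $\operatorname{Var}Q$ is at least the squared Hilbert–Schmidt norm of $\bar Q$ on $\mathcal H_p$, and hence on $\mathcal H_p\cap\mathcal P_p$.

Choose a matrix $N$ with $\|N\|=1$ and $\iota'N^m\nu\ne0$. This is possible because $m$-th powers fill a neighborhood of $I$. Then $\bar Q(z^{\ell_1}N,\dots,z^{\ell_m}N)=\iota'N^m\nu$ whenever $\sum\ell_i=h$. There are at least $cp^{m-1}$ such tuples in $\{1,\dots,p\}^m$, so the squared norm on $\mathcal P_p$ is at least $cp^{m-1}$.

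If one argument is fixed at a unit vector, the squared norm in the other arguments is $O(p^{m-2})$. This follows from Parseval's identity, since each value of $\ell_2+\dots+\ell_m$ occurs at most $p^{m-2}$ times. Removing at most $nd$ directions therefore loses only $O(p^{m-2})$.

*Step 2: the gradient concentrates and the Laplacian is small.* On the unit circle, the entries of $W_p(z)$ are Gaussian with variance $O(p)$. Bernstein's inequality for polynomials and a maximum over $O(p)$ grid points show that $\|W_p\|_\infty/\sqrt{p\log p}$ has bounded moments of every order.

Now $Q_m(X)$ is the average of $z^{-h}\iota'\Theta(z)X(z)^m\nu$ over the unit circle. By Cauchy–Schwarz, its Hessian has operator norm at most $c\|X\|_\infty^{m-2}$. Thus

$$\operatorname{Var}\|\nabla Q\|=O((p\log p)^{m-2})=o(\sigma^2),$$

and $\|\nabla Q\|/\sigma\to1$ in $L^2$.

The traces of the Hessian over $\mathcal H_p$ and over $\mathcal P_p$ differ by at most $2nd$ times its operator norm. The trace over $\mathcal P_p$ is the average of $\sum_{\ell\le p}z^{2\ell}$ times a function bounded by $c\|W_p\|_\infty^{m-2}$. The Dirichlet kernel has $L^1$ norm $O(\log p)$, so $\|\Delta Q\|_2=o(\sigma)$.

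*Step 3: the limit.* Euler's identity $\langle W_p,\nabla Q\rangle=mQ$ and Gaussian integration by parts give

$$m\,\mathbb E[QV]=\mathbb E[V\Delta Q]+\mathbb E\langle\nabla Q,\nabla V\rangle \tag{A.3}$$

for smooth $V$ that, along with its gradient, grows at most polynomially. Take $V=\varphi(Y)$, where $Y=Q/\sigma$ and both $\varphi$ and $\varphi'$ are bounded. Step 2 yields $m\,\mathbb E[Y\varphi(Y)]-\mathbb E\varphi'(Y)\to0$. By Stein's method, $Y\to_dN(0,1/m)$.

Adding $X_T$ changes $Q$ by at most $c\|X_T\|_\infty$ times the average of $(\|W_p(z)\|+\|X_T\|_\infty)^{m-1}$. This is $o_p(\sigma)$ by Step 1. By the Hessian bound, the gradient also changes by $o_p(\sigma)$.

*Step 4: independence.* Let $X\in\mathcal H_p$ be a unit vector. The Hessian bound gives $\operatorname{Var}\langle\nabla Q,X\rangle=o(\sigma^2)$. Taking $V=\langle W_p,X\rangle$ in (A.3) gives $(m-1)\mathbb E\langle\nabla Q,X\rangle=\mathbb E[V\Delta Q]=o(\sigma)$. Now apply the Poincaré inequality conditionally on the component of $W_p$ orthogonal to the given subspace. It shows that $Q$ is within $o_p(\sigma)$ of a function of that component. ∎

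## Appendix B Proofs

### B.1 Proof of Proposition 3.1

Use the original coordinates. Let $\xi_t$ be the part of $y_{i^*,t+h}$ due to $\varepsilon_{t+1},\dots,\varepsilon_{t+h}$ and to $\varepsilon_{j,t}$ for $j>j^*$. Its variance is bounded and bounded away from zero.

Both $y_{j^*,t}-\varepsilon_{j^*,t}$ and $y_{i^*,t+h}-\theta_hy_{j^*,t}-\xi_t$ are linear in $(y_{1,t},\dots,y_{j^*-1,t},x_t)$, with bounded coefficients. Also, $x_t-G^px_{t-p}$ is spanned by the $p$ lags. Hence the population residuals of $y_{j^*,t}$ and $y_{i^*,t+h}-\theta_hy_{j^*,t}$ on the controls are

$$\varepsilon_{j^*,t}+r_{1,t}\quad\text{and}\quad\xi_t+r_{2,t},\qquad\|r_{i,t}\|_2=O(\|G^p\|)=O(T^{-1/4-\epsilon}).$$

The $r_{i,t}$ are orthogonal to $\varepsilon_{j^*,t}$ and $\xi_t$. By (A.2), using sample residuals instead changes cross moments by $\tilde O(T^{-1})$. A second use of (A.2) gives, uniformly in $p$,

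$$t_{LP}=\frac{\sqrt T\,\hat{\mathbb E}[\xi_t\varepsilon_{j^*,t}]+o_p(1)}{\sigma_{j^*}\|\xi_t\|_2+o_p(1)},$$

along with the stated order of the standard error. The products $\xi_t\varepsilon_{j^*,t}$ are $h$-dependent martingale differences in reverse time, with bounded fourth moments. The blocking argument of Lemma A.1 gives the normal limit.

If $n=h=1$, then $\hat\beta_1-\theta_1=[z^1]E_{p+1}$, with the sample shifted by one period. This equals $-\alpha_{p+1,1}+\tilde O(T^{-1/2})$. By Proposition 2.1, $|\alpha_{p+1,1}|\asymp\lambda^{2p}=T^{-2\zeta+o(1)}$. The standard error is $O_p(T^{-1/2})$, so the statistic diverges. ∎

### B.2 Proof of Proposition 3.2

*Step 1: reduction to one degree.* Write $E=E_p$. Since $\hat\Theta=\Theta(I-E)^{-1}$,

$$\iota'(\hat\Theta_h-\Theta_h)\nu=\sum_{m=1}^hQ_m(E).$$

The norm on $\mathcal H_p$ is the one induced by the regressor variance matrix. By (A.2), the first term of (2.2), with $\nu$ in place of $\hat\nu$, is therefore $(1+o_p(1))\|\sum_m\nabla Q_m(E)\|^2$.

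For $X\in\mathcal S_p$ we have $\|X_\ell\|\le c\|X\|\rho^{(\ell-p)_+}$. Also $\|\Theta_\ell\|\le c\rho^\ell$ and $\|\alpha_{p,\ell}\|\le c\lambda^{p+(p-\ell)_+}$. The coefficient $\Psi_m$ is a sum of at most $h^m$ products, so

$$\|\Psi_m(X^1,\dots,X^m)\|\le(ch)^m\rho^{(h-mp)_+}\prod_i\|X^i\|,\qquad\|\Psi_m(\alpha_p,\dots,\alpha_p)\|\le(ch)^m\lambda^{2mp-h}. \tag{B.1}$$

Define the exponents

$$\mu_m\equiv\tfrac12+(m-1)\gamma+(\kappa-m)_+\eta,\qquad b_m\equiv m\zeta+(\kappa-m)_+\eta+(m-\kappa)_+\zeta.$$

By (B.1) and Lemma A.1, $Q_m(-\alpha_p)=\tilde O(T^{-b_m})$. Both $Q_m(E)-Q_m(-\alpha_p)$ and $T^{-1/2}\nabla Q_m(E)$ are $\tilde O(T^{-\mu_m})$. The degrees $m\ge m_0$ sum geometrically to $\tilde O(T^{-m_0\gamma})$, so only finitely many matter.

Let $e_*$ be the smallest of all the exponents. We have $\min\{\mu_m,b_m\}\ge m\gamma+(\kappa-m)_+\eta$, with equality for $m\le k$. In case (a) this bound is strictly increasing, so only degree $m=1$ attains $e_*$.

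In cases (b)–(d) the bound is strictly decreasing for $m\le k$, while $\mu_m$ and $b_m$ increase for $m\ge k+1$. The candidates for $e_*$ are thus

$$k\gamma+\phi\eta\ \ (\text{if }k\ge1),\qquad b_{k+1}=k\zeta+(2-\phi)\zeta,\qquad\mu_{k+1}=k\gamma+\tfrac12.$$

Either $\gamma=\zeta$, or else $\zeta>1/2$ and $b_{k+1}>\mu_{k+1}$. So cases (b), (c), and (d) select the first, second, and third candidate, respectively. The dominant degree is $m=k$ in (b), and $m=k+1$ in (c) and (d).

Next, $\hat\nu-\nu=\tilde O(T^{-\min\{1/2,2\zeta\}})$ and $\Theta_h=\tilde O(T^{-\kappa\eta})$. Since $e_*\le\min\{\mu_1,b_1\}<\kappa\eta+\min\{1/2,2\zeta\}$, both the error in $\hat\nu$ and the second term of (2.2) are negligible. For the dominant degree $m$ and some $\epsilon>0$,

$$\hat\delta_h-\theta_h=Q_m(E)+O_p(T^{-e_*-\epsilon}),\qquad\hat s=(1+o_p(1))\,T^{-1/2}\|\nabla Q_m(E)\|+O_p(T^{-e_*-\epsilon}). \tag{B.2}$$

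If $\kappa>1$, every $\mu_m$ exceeds $1/2$ and $\hat\Theta_h=O_p(T^{-\epsilon})$. This proves the last claim of the proposition.

*Step 2: cases (a) and (b).* Choose $1<z_1<1/\rho<z_2$ such that $1/\rho$ is the only pole of $(I-Fz)^{-1}$ in $|z|\le z_2$. On $\mathcal S_p$ define

$$\Lambda_p(X)\equiv w'D_Xf,\qquad|X|_*\equiv\|D_X\|+\sum_{\ell\le p}z_1^{\ell-p}\|X_\ell\|\le c\|X\|.$$

On the annulus $z_1\le|z|\le z_2$, the function $z^{-p}X(z)-D_Xfw'/(1-\rho z)$ is analytic and bounded by $c|X|_*$. The function $\Theta(z)-vw'/(1-\rho z)$ is also analytic there.

Put $j=h-mp\to\infty$. Write $\Psi_m$ as a Cauchy integral over $|z|=z_1$, and move the contour to $|z|=z_2$. The residue at $1/\rho$ gives

$$\Psi_m(X^1,\dots,X^m)=\frac{j^m\rho^j}{m!}\Big\{vw'\prod_i\Lambda_p(X^i)+O(j^{-1})\prod_i|X^i|_*\Big\}. \tag{B.3}$$

Let $\omega_p$ be the norm of $\Lambda_p$ on $\mathcal H_p$. If the matrix $\mathbf O$ stacks the blocks $CG^{p-\ell}$, then (A.1) gives

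$$\omega_p^2=\|w\|^2f'\mathbf O'(I+\mathbf OS\mathbf O')^{-1}\mathbf Of=\|w\|^2f'(S+\mathcal O_p^{-1})^{-1}f\ \uparrow\ \omega^2.$$

By Proposition 2.1, $\Lambda_p(\alpha_p)=\lambda_1^p(\chi+o(1))$ and $\|\alpha_p\|=\lambda^p(\psi+o(1))$. Set $Z_p\equiv-\operatorname{sign}(\lambda_1^p\chi)\Lambda_p(W_p)/\omega_p$, which is standard normal.

The variable $|Z_p+\tau M_p|/(1+M_p)$ is bounded away from zero in probability. Hence

$$\sqrt T\,|\Lambda_p(E)|/\omega_p=(1+o_p(1))|Z_p+\tau M_p|.$$

Every coordinate of $W_p$ has bounded variance, so $|W_p|_*=O_p(1)$. It follows that $|E|_*=O_p(|\Lambda_p(E)|)$. With $N_T\equiv(\iota'v)(w'\nu)j^m\rho^j/m!$, equation (B.3) now gives

$$Q_m(E)=(1+o_p(1))N_T\Lambda_p(E)^m,\qquad\|\nabla Q_m(E)\|=(1+o_p(1))\,m\,\omega_p|N_T||\Lambda_p(E)|^{m-1}.$$

In particular, $|Q_m(E)|=T^{-e_*+o_p(1)}$. If $\zeta<1/2$, then $\mu_m>e_*$, so the statistic diverges by (B.2). If $\zeta\ge1/2$, then $\mu_m=e_*$ and both remainders in (B.2) are negligible. Dividing gives (3.1) with the factor $1/m$.

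*Step 3: case (c).* By Proposition 2.1, on the unit circle,

$$(\lambda_1z)^{-p}\alpha_p(z)=B_p(z)+O(\lambda^p),\qquad B_p(z)\equiv\lambda_1^{-p}CG^pR_p\,\Omega(z),$$

where $\Omega(z)\equiv S^{-1}z(I-Fz)^{-1}K-(I-G'/z)^{-1}C'$. The rational function $B_p$ converges to $B\equiv Cgg_*'R\,\Omega$.

Put $j=mp-h$, so that $j/p\to1-\phi\in(0,1)$. Then

$$Q_m(\alpha_p)=\lambda_1^{mp}\big\{[z^{-j}]\,\iota'\Theta B_p^m\nu+O(\lambda^p)\big\}.$$

Shrink the contour to a radius just below $\lambda$. The only pole crossed is at $\lambda_1$. There, the coefficient on $(1-\lambda_1/z)^{-m}$ converges to

$$(-g_*'Rg_*)^m\,\|Cg\|^{2m-2}\,(\iota'\Theta(\lambda_1)Cg)(\nu'Cg)\ne0.$$

Thus $|Q_m(\alpha_p)|\asymp j^{m-1}\lambda^{mp+j}=T^{-e_*+o(1)}$. Since $\mu_m>e_*$, the statistic diverges.

*Step 4: case (d) with $k=0$ or $\zeta<1/2$.* If $k=0$, then $Q_m$ is linear. If $\zeta<1/2$, replacing a factor $\alpha_p$ by sampling error lowers the first bound in (B.1) by a power of $T$. In either case, up to the remainders in (B.2), the numerator is $T^{-1/2}\langle\nabla Q_m(-\alpha_p),W_p\rangle$ and the denominator is its standard deviation. It remains to show that $\|\nabla Q_m(\alpha_p)\|\ge c\lambda^{kp}$.

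For a fixed Laurent polynomial $N$, the series $X=z^{h-kp}N\Theta$ has constant norm and lies in $\mathcal H_p$ for large $T$. In this direction,

$$\lambda_1^{-kp}\langle\nabla Q_m(\alpha_p),X\rangle\to[z^0]\sum_{i=0}^k\iota'\Theta B^iN\Theta B^{k-i}\nu.$$

The function $\varphi\equiv\iota'\Theta B^m\nu$ is not identically zero. Indeed, it has a pole at $1/\rho$ with leading coefficient $(\iota'v)\chi^m(w'\nu)$. Choose $N(z)$ uniformly close to $\varphi(1/z)B(z)\Theta(z)^{-1}$ on the unit circle. The limit above is then close to $m$ times the average of $|\varphi|^2$, which is positive.

*Step 5: case (d) with $k\ge1$ and $M_p\to0$.* Here $e_*=m/2$, and $\sqrt TE=W_p+X_T$ with

$$\|X_T\|_\infty\le c\sqrt p\,\|r_p\|+cM_p=o_p(1).$$

The claim follows from (B.2), the homogeneity of $Q_m$, and Lemma A.2. ∎

### B.3 Proof of Proposition 3.3

On $\mathcal S_p\subset\mathcal S_{p+1}$ we have $\Lambda_{p+1}=\rho\Lambda_p$. So $\Lambda_{p+1}$ has squared norm $\omega_{p+1}^2-\rho^2\omega_p^2$ on $\mathcal H_{p+1}\ominus\mathcal H_p$. This space has dimension $n^2$ and contains $\alpha_p-\alpha_{p+1}$. Cauchy–Schwarz gives

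$$\{\rho\Lambda_p(\alpha_p)-\Lambda_{p+1}(\alpha_{p+1})\}^2\le(\omega_{p+1}^2-\rho^2\omega_p^2)(\|\alpha_p\|^2-\|\alpha_{p+1}\|^2),$$

with equality if $n=1$. Divide by $\lambda^{2p}$ and let $p\to\infty$:

$$\chi^2(\rho-\lambda_1)^2\le\omega^2\psi^2(1-\rho^2)(1-\lambda^2).$$

The proposition follows because $(1-\rho^2)(1-\lambda^2)=(1-\rho\lambda_1)^2-(\rho-\lambda_1)^2$.

This argument does not use Assumption 2.2(ii). Assumption 2.1(ii) makes $v$, $w$, and $Cg$ nonzero. When $n=1$, the equality then shows that $\chi\ne0$ as well. ∎

For later use, write $Z_p=\langle V_p,W\rangle$ with $V_p\in\mathcal H_p$ a unit vector. The relation $\Lambda_{p+1}=\rho\Lambda_p$ implies

$$\|\Pi_{p-i}V_p\|=\rho^i\omega_{p-i}/\omega_p\le\rho^i. \tag{B.4}$$

### B.4 Proof of Proposition 4.1

Fix $\bar\lambda\in(\lambda,1)$. By Proposition 2.1, $M_p=\sqrt T\lambda^{p+o(p)}$ and $M_{p+j}\le c\bar\lambda^jM_p$. Also $M_{p+1}\ge cM_p$ for $p\ge d$, since $G$ is invertible on the range of $G^d$. Hence $q/p^*\to1$ and $M_q^2\asymp\pi_T$. Part (i) thus reduces to the tightness of $\hat p-q$.

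Let $\mathrm{IC}(p)$ be $T$ times the criterion. Because the regressions are nested, $\hat\Sigma_p-\hat\Sigma_{\bar p}$ is the sample second moment of $(E_{\bar p}-E_p)(L)u_t$. Lemma A.1 and an expansion of the log determinant give, up to a term that is free of $p$,

$$\mathrm{IC}(p)=\pi_Tn^2p-\|W_p\|^2+M_p^2+2\sqrt T\langle W,\alpha_p\rangle+O_p(T^{-\epsilon})(1+M_p^2), \tag{B.5}$$

uniformly over $p^*/2\le p\le\bar p$. The inner product term has standard deviation at most $2M_p$. By Chebyshev's inequality and a union bound, it is $O_p(1)(1+|p-q|)M_p$ uniformly in $p$. There are three ranges to exclude.

- For $p=q-j\ge p^*/2$ with $j\ge1$, we have $M_p^2\ge c\bar\lambda^{-2j}\pi_T$ and
$$\mathrm{IC}(p)-\mathrm{IC}(q)\ge(1-o_p(1))M_p^2-O_p(1)\,j\,(M_p+\pi_T).$$
- For $p=q+j$,
$$\mathrm{IC}(p)-\mathrm{IC}(q)\ge\pi_Tn^2j-\|W_{q+j}-W_q\|^2-O_p(\pi_T).$$
The middle term is a chi-square random walk with mean step $n^2\le\pi_Tn^2/2$, to which the strong law applies.
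- For $p<p^*/2$, monotonicity of $\hat\Sigma_p$ and (B.5) at $\lceil p^*/2\rceil$ give $\mathrm{IC}(p)-\mathrm{IC}(q)\ge T^{1/2-o_p(1)}$.

For a large constant $J$, all differences with $|p-q|>J$ are therefore positive with probability close to 1. This proves (i).

Now define

$$\Xi_i\equiv W_i-W_{i-1}+\sqrt T(\alpha_{i-1}-\alpha_i).$$

These are independent Gaussian vectors of dimension $n^2$ with identity variance. The mean of $\Xi_i$ has squared norm $M_{i-1}^2-M_i^2$. Up to a constant, (B.5) without its remainder equals $-\sum_{i\le p}(\|\Xi_i\|^2-\pi_Tn^2)$. Let $\tilde p$ minimize this over $p^*/2\le p\le\bar p$.

The argument above also shows that $\tilde p-q$ is tight. For $|p-q|\le J$ the remainder in (B.5) is $o_p(1)$. A noncentral chi-square variable falls in an interval of length $\delta$ with probability $O(\sqrt\delta)$, uniformly in the noncentrality. Near ties are thus negligible, and

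$$P(\hat p=\tilde p)\to1. \tag{B.6}$$

For (ii), let $p_0$ be the smallest $p$ with $M_p^2\le n^2/\{4(1-\lambda^2)\}$. Since $M_{p+1}/M_p\to\lambda$, we have $M_{p_0}>x$ eventually. Moreover, every $\Xi_i$ with $i>p_0$ has noncentrality at most $n^2/4+o(1)$. For such $i$ and large $T$,

$$\mathbb E\exp\{(\|\Xi_i\|^2-2n^2)/6\}\le\exp\{n^2(\tfrac12\log\tfrac32+\tfrac1{16}-\tfrac13)+o(1)\}\le e^{-n^2/15}.$$

Let $\mathcal A$ be the event that $\sum_{i=p_0+1}^p(\|\Xi_i\|^2-2n^2)<0$ for all $p>p_0$. The maximal inequality for nonnegative supermartingales gives $P(\mathcal A)\ge1-e^{-n^2/15}$. On $\mathcal A$ we have $\tilde p\le p_0$, and so $M_{\tilde p}>x$. ∎

### B.5 Proof of Proposition 4.2

Every sequence $p=q+j$ with $j$ fixed has $\zeta=1/2$. It falls under Proposition 3.2(a), or under (b) with $k=1$. Since $\hat p-q$ is tight, (3.1) holds at $p=\hat p$, and $Z_{\hat p}=O_p(1)$. Part (i) follows because $M_{\hat p}\to_p\infty$.

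For (ii), take $p_0$ and $\mathcal A$ from Appendix B.4. The sequence $M_{p_0}$ is bounded, and it is bounded below by some $c_0>0$. The event $\mathcal A$ is independent of $W_{p_0}$. Condition on $Z_{p_0}=x>0$. By (B.4) and Chebyshev's inequality,

$$\|\Xi_{p_0}\|\ge x\sqrt{1-\rho^2}-O_p(1),\qquad\|\Xi_{p_0-l}\|\ge c\lambda^{-l}-x-O_p(1)(1+l).$$

These bounds are uniform in $x$, in large $T$, and in $0\le l\le p_0-p^*/2$. Use the first for $l\le x$ and the second for $l>x$. As $x\to\infty$, all the sums $\sum_{i=p_0-l}^{p_0}(\|\Xi_i\|^2-2n^2)$ are then positive with conditional probability tending to 1. Together with $\mathcal A$, this forces $\tilde p=p_0$.

By (3.1) and (B.6), for all large $z$,

$$\liminf_TP(|t_{VAR}|>z)\ge\tfrac12(1-e^{-n^2/15})\,\Phi(\tau c_0/2-z),$$

where $\Phi$ is the standard normal distribution function. The ratio of the right side to $a=2\Phi(-z)$ diverges as $z\to\infty$.

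For (iii), consider $(1-\rho L)y_t=(1-\lambda L)u_t$ with $\lambda$ fixed and $\rho>\lambda$. Since $M_{p+1}/M_p\to\lambda$, the tightness bound for $\tilde p-q$ depends only on $\lambda$. Choose $J$ such that $\limsup_TP(|\tilde p-q|>J)<\epsilon/2$ for every $\rho$. On the complementary event, for large $T$, $M_{\tilde p}\ge\lambda^{J+1}$ and $|Z_{\tilde p}|\le\max_{|j|\le J}|Z_{q+j}|$. By Proposition 3.3, $\tau\to\infty$ as $\rho\downarrow\lambda$. So (3.1) gives the claim for $\rho$ close enough to $\lambda$. ∎

### B.6 Proof of Proposition 4.3

By tightness and (B.6), we may replace $\hat p$ by the minimizer of the Gaussian criterion over $|p-q|\le J$, and let $J\to\infty$ at the end. This minimizer is a function of the projection of $W$ on $\mathcal V\equiv\mathcal H_{q+J}\ominus\mathcal H_{q-J}$. There are $2J+1$ nonrandom candidates for the estimation lag length, all of the form $p=q+\sqrt q+O(1)$. For each, $M_p\le c\bar\lambda^{\sqrt q}\sqrt{\pi_T}$, which vanishes faster than any power of $1/\log T$.

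*Part (i).* Write $Q_1(X)=\langle Y,X\rangle$, where $Y\equiv\sum_{\ell=1}^h\Theta_{h-\ell}'\iota\nu'z^\ell$. We first show that

$$\|\Pi_pY\|\ge c\rho^{(h-p)_+}. \tag{B.7}$$

If $h\le p$, use the direction $z^h\iota\nu'\Theta$. Suppose $h>p$. The function $\iota'\Theta\nu$ has a pole $z_0$ of modulus $1/\rho$. So do some element of $\iota'\Theta$ and some element of $\Theta\nu$, and hence their product. Clearing the remaining poles of that product yields a fixed complex matrix polynomial $N$ such that $\iota'\Theta N\Theta\nu-(1-z/z_0)^{-1}$ is a polynomial. For a large enough constant $d_0$, we get $|Q_1(z^{p-d_0}N\Theta)|=\rho^{h-p+d_0}$. Taking the real or the imaginary part of $N$ proves (B.7).

Without Assumption 2.2, we have $\|F^j\|\le c(1+j)^d\rho^j$. The first bound in (B.1) then holds with $ch$ replaced by a power $\ell_T$ of $\log T$. We compare the remaining terms with $T^{-1/2}\|\Pi_pY\|$.

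- The bias $Q_1(\alpha_p)$ has relative size $O(\ell_TM_p)=o(1)$.
- In both the estimator and its standard error, degrees $m\ge2$ have total relative size $\tilde O(T^{-1/2}\rho^{-p})$. This vanishes because $\rho>\lambda$.
- The terms due to $\hat\nu$ are negligible, because $\hat\nu-\nu=O_p(T^{-1/2})$ and $\hat\Theta_h=o_p(\rho^{(h-p)_+})$.

For each candidate, therefore,

$$t_{VAR}=\frac{\langle\Pi_pY,W\rangle}{\|\Pi_pY\|}+o_p(1),\qquad\hat s=O_p(T^{-1/2}\ell_T\rho^{(h-p)_+}).$$

To account for selection, pass to a subsequence on which $p-h$ either tends to infinity or is bounded above. In the first case, (2.3) gives $\|Y-\Pi_pY\|\le c\|G^{p-h}\|\to0$. All candidates then share the same statistic up to $o_p(1)$. In the second case, $\|\Pi_{q+J}Y\|/\|\Pi_pY\|\le c\ell_T\rho^{\sqrt q}\to0$. Each candidate statistic is then asymptotically independent of the selection. In both cases the selected statistic tends to $N(0,1)$.

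*Part (ii).* Each candidate has $\zeta=1/2$, $M_p\to0$, and $\eta>1/2$. If $\kappa<1$, Step 4 of Appendix B.2 and the first case above give the limit $N(0,1)$.

If $\kappa>1$ and $\phi<\log\lambda/\log\rho$, Proposition 3.2(b) applies. By (B.4), $Z_p$ is asymptotically independent of the selection, so $|t_{VAR}|\to_d|N(0,1)|/k$.

If $\kappa>1$ and $\phi>\log\lambda/\log\rho$, Proposition 3.2(d) applies. Lemma A.2 with the subspace $\mathcal V$ gives asymptotic independence, so $t_{VAR}\to_dN(0,1/(k+1))$.

The claim about length follows from the bounds on $\hat s$ above and in Proposition 3.2, together with Proposition 3.1. ∎
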